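# Simultaneous Moving Horizon Estimation and Control of Analytic Systems without Incremental Detectability

Claude

*Autonomous unpublished manuscript*

**Summary.** This work studies output-feedback controllers that estimate the state and compute the input in a single optimisation over a backward and a forward window. The available stability theorems assume observability or incremental detectability. For real analytic plants without state constraints, under global bounds on the control cost, we replace these hypotheses by a condition that is both necessary and sufficient. It requires uniform decay only of trajectories whose outputs coincide with those of a nominal closed-loop trajectory. In place of an arrival cost, the controller keeps its estimate until the measurements contradict it. For every bounded set of initial states, finite windows and a suitable tuning give exponential input-to-state stability, in the state measure of the cost, for sufficiently small disturbances. Neither probing inputs nor a terminal control Lyapunov function are needed. The tuning is not explicit in general. An example shows that the result fails for infinitely differentiable plants, whatever controller is used.

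## 1 Introduction

Model predictive control (*MPC*) computes each input from an optimal control problem on a finite forward window. Its terminal cost need not be a control Lyapunov function if this window is long enough. Tuna et al. [1] quantified the required length, and Köhler et al. [2] sharpened their bound.

When only noisy outputs are measured, moving horizon estimation (*MHE*) supplies the state from a finite backward window. Its theory rests on incremental input-output-to-state stability (*i-IOSS*), introduced by Sontag and Wang [3]. This property is necessary for the existence of a robustly stable estimator [4], and its exponential form gives explicit window lengths [5].

Copp and Hespanha [6] merged both problems into one min-max problem. Deniz et al. [7] proposed minimising a weighted sum of the two costs. Their Theorem 1 asserts robust stability for *i-IOSS* plants when both windows are long enough. Köhler et al. [8] gave a tube-based joint formulation. The closest recent result is due to Schiller et al. [9], who prove local exponential input-to-state stability of joint schemes for constrained Lipschitz plants. They assume a quadratic *i-IOSS* Lyapunov function and stabilising terminal ingredients.

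Stabilisation, however, does not require a state estimator that works for every input. Sontag [10] studied regulation by abstract controllers. Shim and Teel [11] alternate observation and control phases, and Andrieu et al. [12] reshape the input of analytic plants that are observable at the target. Particular classes with unobservable targets are treated in [13, 14]. Such designs typically modify the input to gain information, which the simultaneous controller does not do.

In this article we show that, for analytic plants, the simultaneous controller needs neither *i-IOSS* nor a modified input. Theorem 1 identifies the exact detectability condition under which it can be tuned for semiglobal exponential stability, and proves robustness to small disturbances. The condition covers plants that admit no robustly stable estimator, even locally. The forward window is the one required for state feedback in [2]. Theorem 2 shows that least-squares costs suffice under a rank condition at the origin.

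These results have three restrictions that [7, 9] do not share. The plant is analytic, only the input is constrained, and the arrival cost is replaced by a holding rule. Analyticity cannot be weakened to smoothness (Example 2). We make no stability claim for the scheme without the holding rule.

Keeping a model until it is contradicted is an established idea in adaptive control [15, 16]. Descending chains of indistinguishability sets go back to Sontag [17], and uniform bounds on algebraic chains to Seidenberg [18]. Our chain index resembles the eluder dimension of Russo and Van Roy [19]. The contribution is a closed-loop argument in which such a bound holds uniformly over all amplitudes and survives noise, finite memory and the bias of joint optimisation.

Section 2 states the problem and Section 3 the results. Section 4 gives three examples and Section 5 concludes. Proofs are in the appendices.

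## 2 Preliminaries and setup

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\|\boldsymbol w\|=\sup_k|w_k|$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Time intervals contain integers only.

Every positive nondecreasing function $a$ on $(0,\infty)$ strictly dominates a $\mathcal K$ function, for instance $s\mapsto\frac12\int_0^s e^{-r}\min\{a(r),1\}\,dr$. We call such a function a *$\mathcal K$ minorant* of $a$.

### 2.2 Problem statement

Consider the system

$$x_{k+1}=f(x_k,u_k)+w_k,\qquad y_k=h(x_k)+v_k, \tag{1}$$

where $x_k\in\mathbb R^n$ and $u_k$ belongs to a closed set $\mathcal U\subseteq\mathbb R^{n_u}$ containing the origin. The maps $f$ and $h$ are real analytic on the whole space, with $f(0,0)=0$ and $h(0)=0$.

The stage cost $\ell_c$ and the cost-to-go $\Upsilon$ are continuous and nonnegative, and

$$\ell_c(x,u)\ge\sigma(x)+\sigma_u(u), \tag{2}$$

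where $\sigma$ and $\sigma_u$ are continuous, positive definite and have compact sublevel sets. We speak of the *quadratic case* when $\sigma$ and $\sigma_u$ are quadratic forms.

Let $\ell_e\in\mathcal K_\infty$, $N_e,N_c\ge1$ and $k_0=\max\{0,k-N_e\}$. The costs of the two windows are

$$\Psi_E=\sum_{j=k_0}^{k-1}\ell_e(|\hat w_{j|k}|)+\sum_{j=k_0}^{k}\ell_e(|\hat v_{j|k}|),\qquad
\Psi_C=\sum_{j=k}^{k+N_c-1}\ell_c(\hat x_{j|k},\hat u_{j|k})+\Upsilon(\hat x_{k+N_c|k}).$$

For a weight $\varphi\in(0,1)$, the controller computes a global minimiser of

$$\begin{aligned}
\min\ &\varphi\Psi_E+(1-\varphi)\Psi_C\\
\text{s.t. }&\hat x_{j+1|k}=f(\hat x_{j|k},u_j)+\hat w_{j|k},\quad \hat x_{j|k}\in\mathcal X_j, &&k_0\le j<k,\\
&y_j=h(\hat x_{j|k})+\hat v_{j|k}, &&k_0\le j\le k,\\
&\hat x_{j+1|k}=f(\hat x_{j|k},\hat u_{j|k}),\quad \hat u_{j|k}\in\mathcal U, &&k\le j<k+N_c,\\
&\hat x_{k|k}\in\mathcal J_k .
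\end{aligned} \tag{3}$$

We call $\hat w_{j|k}$ and $\hat v_{j|k}$ the *residuals*. The set $\mathcal X_0=\{\sigma\le R\}$ contains the initial state. For $j\ge1$, $\mathcal X_j=\mathcal X$ is a compact search set containing $\mathcal X_0$.

The junction of the two windows is governed by a prediction $\bar x_k$, a scalar level $b_k$ and a threshold $\theta\in\mathcal K$:

$$\mathcal J_k=\begin{cases}\{\bar x_k\}&\text{if }|y_k-h(\bar x_k)|\le\theta(b_k)\quad(\textit{hold}),\\ \mathcal X_k&\text{otherwise}\quad(\textit{release}).\end{cases} \tag{4}$$

With $\hat x_k=\hat x_{k|k}$, the controller applies $u_k=\hat u_{k|k}$ and updates

$$\bar x_{k+1}=f(\hat x_k,u_k),\qquad a_k=\max\{b_k,V(\hat x_k)\},\qquad b_{k+1}=\rho a_k. \tag{5}$$

It starts from a prior $\bar x_0$ and $b_0=V(\bar x_0)$. The function $V$ is defined below, and $\rho\in(0,1)$ in Lemma 2. Problem (3) is always feasible, and its minimum is attained by (2) and compactness.

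**Remark 1.** Rule (4) acts as an adaptive prior on the current state, with weight zero or infinity. During a hold only the forward window has to be solved. Unlike the analysis in [7], future disturbances are predicted to be zero.

### 2.3 Relationship with MHE and MPC

Let $V_i(x)$ be the minimum of $\Psi_C$ from the state $x$ with horizon $i$, so that $V_0=\Upsilon$. Write $V=V_{N_c}$, and let $\kappa(x)$ be the set of first inputs of its minimisers. By (2), minimisers stay bounded when $x$ does. Hence $V$ is continuous, and $\kappa$ has nonempty values and a closed graph.

The future inputs enter (3) only through $\Psi_C$. Therefore $u_k\in\kappa(\hat x_k)$, and the backward variables minimise

$$\frac{\varphi}{1-\varphi}\Psi_E+V(\hat x_{k|k}). \tag{6}$$

**Definition 1.** A *plan* is a nominal *MPC* trajectory, that is, a sequence $(z_j,u_j)_{j\ge0}$ with $u_j\in\kappa(z_j)$ and $z_{j+1}=f(z_j,u_j)$.

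Every finite sequence satisfying these relations extends to a plan.

## 3 Robust stability under bounded disturbances

We treat the two windows separately and then combine them.

### 3.1 Estimation problem

The *i-IOSS* property requires any two trajectories with the same inputs to satisfy

$$|x_k-x_k'|\le\beta(|x_0-x_0'|,k)+\gamma_1(\|\boldsymbol w-\boldsymbol w'\|)+\gamma_2\Big(\max_{j\le k}|h(x_j)-h(x_j')|\Big), \tag{7}$$

with $\beta\in\mathcal{KL}$ and $\gamma_1,\gamma_2\in\mathcal K$. We use the following condition instead.

**Assumption 1 (detectability along plans).** For every $R>0$ there is a sequence $c_R(k)\to0$ with the following property. Let $(z_j,u_j)$ be a plan, let $x_{j+1}=f(x_j,u_j)$, and suppose $S:=\max\{\sigma(x_0),V(z_0)\}\le R$. Then, for every $k\geq0$,

$$h(x_j)=h(z_j)\ \text{ for all }j<k\quad\Longrightarrow\quad\sigma(x_k)\le c_R(k)S. \tag{8}$$

**Remark 2.** This condition concerns only undisturbed trajectories, inputs generated by the nominal controller, and outputs that agree exactly. It says nothing about outputs that differ.

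Under Assumption 1 an estimate may be wrong even though it fits all past data. We therefore count how often this can happen in succession. Fix nondecreasing sequences of integers $T_i$ and of positive numbers $R_i$. The numbering below starts at 2 to match the proof of Theorem 1.

**Definition 2.** Let $\mathcal B\subset\mathbb R^n$ be compact, $m\ge3$, $\varepsilon\ge0$ and $e>0$. An *$(\varepsilon,e)$-chain of order $m$ in $\mathcal B$* consists of:

- times $0\le t_2<\dots<t_m$ with $t_i\le T_i$, where we put $t_{m+1}=t_m$;
- outputs $y_j$, $j\le t_m$, and inputs $u_j$, $j<t_m$, with $\sigma_u(u_j)\le R_i$ whenever $j<t_i$;
- state sequences $\xi^i$ on $[0,t_{i+1}]$ with $\xi^i_0\in\mathcal B$, for $2\le i\le m$,

such that

$$|\xi^i_{j+1}-f(\xi^i_j,u_j)|\le\varepsilon\ \ (j<t_{i+1}),\qquad |y_j-h(\xi^i_j)|\le\varepsilon\ \ (j\le t_i),$$

$$|y_{t_{i+1}}-h(\xi^i_{t_{i+1}})|\ge e\ \ (i<m).$$

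The chain is *exact* if $\varepsilon=0$.

Thus $\xi^i$ explains the data up to $t_i$ and is contradicted at $t_{i+1}$.

**Lemma 1.** For every compact $\mathcal B$ there is a least integer $m(\mathcal B)\ge3$, the *chain index*, such that no exact chain in $\mathcal B$ has order $m\ge m(\mathcal B)$. For each such $m$ and each $e>0$, there is $\varepsilon>0$ for which no $(\varepsilon,e)$-chain of order $m$ exists in $\mathcal B$.

**Proof.** See Appendix A. □

### 3.2 Control problem

For the forward window we use the undisturbed, global versions of Assumptions 2 and 5 of [7].

**Assumption 2.** There is $\delta\ge0$ such that $V_1(x)\le(1+\delta)\Upsilon(x)$ for all $x$.

**Assumption 3.** There is $L>1$ such that $V_i(x)\le L\sigma(x)$ for all $x$ and $1\le i\le N_c$.

The next horizon bound is that of Köhler et al. [2, Theorem 7]. We include a proof because we need the contraction factor.

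**Lemma 2.** Let Assumptions 2 and 3 hold, and suppose

$$\alpha:=\frac{\delta}{1+\delta}\Big(\frac{L-1}{L}\Big)^{N_c-1}<\frac1L. \tag{9}$$

Then $\rho:=(1-1/L)/(1-\alpha)$ lies in $(0,1)$, and every $u\in\kappa(x)$ satisfies

$$\sigma(x)+\sigma_u(u)\le V(x)\le L\sigma(x),\qquad V(f(x,u))\le\rho V(x). \tag{10}$$

**Proof.** See Appendix A. □

In particular, the zero sequence is a plan. Moreover $V(\bar x_k)\le b_k$ for all $k$, so $a_k=b_k$ at every hold.

**Remark 3.** The horizon condition of [7] is $\delta(L-1)(1-1/L)^{N_c-1}\le1-\Delta^w_c$, with $\Delta^w_c\in(0,1)$. Adding $\delta(1-1/L)^{N_c-1}\le\delta$ shows that it implies (9).

### 3.3 Simultaneous estimation and control

Enlarge the sequences of Assumption 1 so that they are nonincreasing and $c_R(k)\ge\rho^k$. Fix $R>0$. Starting from $A_0=1$ and $T_0=0$, define

$$\begin{gathered}R_i=A_iR,\qquad c_i=c_{R_i},\qquad G_i=\min\{k: c_i(k)A_i\le\tfrac14\},\\
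A_{i+1}=L\big(c_i(0)A_i+1\big)+1,\qquad T_{i+1}=T_i+G_i.\end{gathered} \tag{11}$$

Chains refer to these $T_i$ and $R_i$ from now on. Choose, in this order,

$$m_0\ge m(\mathcal X_0),\qquad \mathcal X=\{\sigma\le A_{m_0}R\},\qquad m\ge\max\{m_0,m(\mathcal X)\}, \tag{12}$$

and write $A=A_m$ and $T=T_m$.

**Theorem 1.** Consider the analytic system (1) with the controller (3)–(5). Let Assumptions 2 and 3 and condition (9) hold, and put $\bar S=\max\{\sigma(x_0),V(\bar x_0)\}$.

**(a) Sufficiency.** Let Assumption 1 hold, fix $R>0$ and make the choices (11)–(12). There exist $\theta\in\mathcal K$ and $g\in\mathcal K_\infty$ with the following property. Take any $\ell_e\in\mathcal K_\infty$, any $\varphi\in(0,1)$ and any

$$N_e\ge\mathbb N_e=\Big\lceil T\Big(1+\log_2\frac{A}{A_{m_0}}\Big)\Big\rceil. \tag{13}$$

Define

$$\ell=\frac{\varphi}{1-\varphi}\ell_e,\qquad s_\varphi=\max_{0\le r\le1}\big(g(r)-\ell(r)\big),$$

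$$d=\max\{\|\boldsymbol w\|,\|\boldsymbol v\|\},\qquad D=(2N_e+1)\ell(d)+s_\varphi .$$

If $\bar S\le R$ and $D\le A_{m_0}R/A$, then for every choice of minimisers and all $k\ge0$, $x_k\in\mathcal X$ and

$$\max\{\sigma(x_k),\ \ell_c(\hat x_k,u_k)\}\le(LA+1)\max\{2^{1-k/T}\bar S,\ D\}. \tag{14}$$

**(b) Necessity.** Suppose that for every $R>0$ there are a tuning and a sequence $c(k)\to0$ such that, without disturbances, $\sigma(x_k)\le c(k)\bar S$ whenever $\bar S\le R$, for every choice of minimisers. Then Assumption 1 holds.

**Proof.** See Appendix B. □

The offset $s_\varphi$ measures the bias that the control cost induces in the estimate. For any fixed $\varphi$, it vanishes when $\ell_e\ge\frac{1-\varphi}{\varphi}g$ on $[0,1]$. Then (14) is an exponential input-to-state stability estimate, so Assumption 1 is necessary and sufficient for such estimates to be attainable for every $R$. For any fixed $\ell_e$, including least squares, $s_\varphi\to0$ as $\varphi\to1$.

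**Remark 4.** The proof of (b) applies to every controller that evaluates $\kappa$ at an estimate which is left uncorrected while the innovations are zero. An independent observer of this kind therefore cannot avoid Assumption 1 either.

Assumption 1 can often be checked without knowing $\kappa$. Let $F=\partial_xf(0,0)$ and $H=\partial_x h(0)$.

**Proposition 1.** In the quadratic case, under the hypotheses of Lemma 2, each of the following conditions implies Assumption 1.

1. The system satisfies (7), and for every $\bar r$ there is a sequence $\psi(k)\to0$ with $\beta(r,k)\le\psi(k)r$ for $r\le\bar r$. This includes exponential *i-IOSS*.
2. The pair $(F,H)$ is detectable, and undisturbed trajectories satisfy the non-incremental estimate $|x_k|\le\beta(|x_0|,k)+\gamma\big(\max_{j<k}(|u_j|+|h(x_j)|)\big)$ for some $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$.
3. There is $C$ such that $h(x)=h(z)$ implies $|x|\le C|z|$.

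**Theorem 2.** Consider the quadratic case under the hypotheses of Theorem 1(a). Suppose that

$$\operatorname{rank}\begin{bmatrix}F-\lambda I\\H\end{bmatrix}=n\quad\text{for }\lambda=0\text{ and for all complex }\lambda\text{ with }|\lambda|\ge1. \tag{15}$$

Then, for suitable choices in (11)–(12), one can take $\theta(b)=\theta_0\sqrt b$ and $g(r)=g_0r^2$ with constants $\theta_0,g_0>0$. Consequently, for $\ell_e(r)=r^2$, $\varphi/(1-\varphi)\ge g_0$ and $N_e\ge\mathbb N_e$, there are $C,d_0>0$ such that

$$|x_k|\le C\,2^{-k/(2T)}(|x_0|+|\bar x_0|)+Cd\qquad\text{whenever }\bar S\le R,\ d\le d_0.$$

**Proof of Proposition 1 and Theorem 2.** See Appendix C. □

Condition (15) concerns the origin only. It holds if $(F,H)$ is observable, or if it is detectable and $F$ is invertible.

## 4 Examples

The first example is a plant outside the *i-IOSS* theory. The other two show the limits of Theorem 1. Throughout, inputs are unconstrained, $\ell_c=|x|^2+|u|^2$, $\sigma_u=|u|^2$ and $\Upsilon=\sigma=|x|^2$.

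### 4.1 Example 1

Consider regulation from range measurements,

$$x_{k+1}=Fx_k+F_uu_k+w_k,\qquad y_k=|x_k|^2+v_k,$$

where $(F,F_u)$ is stabilisable and $F$ has spectral radius at least one. Under zero input, $x_0$ and $-x_0$ produce the same outputs, and their distance need not tend to zero. The plant is therefore not *i-IOSS*, even near the origin.

Assumption 2 holds with $\delta=\|F\|^2$. A stabilising linear gain gives Assumption 3 with $L$ independent of $N_c$, so (9) holds for large $N_c$. If the outputs agree with those of a plan before time $k\ge1$, then $|x_{k-1}|=|z_{k-1}|$. By (10), Assumption 1 holds with $c_R(k)=c\rho^k$, where $c=\|[F\ \ F_u]\|^2/\rho$.

The chain index can be bounded explicitly. In an exact chain, let $P_i(\xi)$ be the output at time $t_i$ from the initial state $\xi$, minus $y_{t_i}$. This is a polynomial of degree at most two. It vanishes at $\xi_0^l$ for $l\ge i$ but not at $\xi_0^{i-1}$. Hence $P_3,\dots,P_m$ are linearly independent and share a zero, so $m-2\le\binom{n+2}{2}-1$.

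We may thus take $m_0=m=\binom{n+2}{2}+2$ in (12). With $K=L(c+1)+1$ we have $A_i\le K^i$, and

$$\mathbb N_e=T_m\le m+\frac{m\ln(4c)+\frac12m(m-1)\ln K}{\ln(1/\rho)}.$$

This window length does not depend on $R$.

### 4.2 Example 2

Let $\chi$ be 1-periodic with $|\chi|\le1$, and consider

$$\begin{aligned}x_{1,k+1}&=16\,x_{1,k}\,\chi(x_{1,k}x_{2,k})+u_{1,k}+w_{1,k},\\
x_{2,k+1}&=\tfrac12x_{2,k}+u_{2,k}+w_{2,k},\qquad y_k=x_{1,k}+v_k.\end{aligned}$$

Deadbeat control gives Assumptions 2 and 3 with $\delta=256$ and $L=257$. The plant satisfies (7) with $\beta(r,k)=2^{-k}r$ and linear gains. For $\chi(s)=\sin2\pi s$, Theorems 1 and 2 apply.

Now let $\chi$ be infinitely differentiable, equal to $1$ on $[\frac18,\frac38]$ and to $-1$ on $[\frac58,\frac78]$. Assumption 1 still holds, since case 1 of Proposition 1 uses only local Lipschitz continuity. However, *for every deterministic causal output feedback, some undisturbed trajectory with $x_{1,0}=1$ and $x_{2,0}\in[-1,1]$ diverges.*

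To see this, suppose that a closed interval of values of $x_{2,0}$ produces identical outputs up to time $k$, and that $x_{2,k}$ sweeps an interval of length at least $2/|x_{1,k}|$. This is true for $k=0$. The input $u_k$ is the same for all these initial states. The product $x_{1,k}x_{2,k}$ covers a whole plateau of each sign.

Keep a plateau on which the first term of the dynamics does not oppose $u_{1,k}$. There $x_{1,k+1}$ is constant and $|x_{1,k+1}|\ge16|x_{1,k}|$. Also, $x_{2,k+1}$ sweeps a length $1/(8|x_{1,k}|)\ge2/|x_{1,k+1}|$, which closes the induction. The nested intervals have a common point, for which $|x_{1,k}|\ge16^k$.

The analytic version shows that the admissible disturbance must depend on $R$. Let $|x_{1,0}|\ge1/(2d)$. Varying $x_{2,0}$, and afterwards $w_{2,k-1}$, within $[-d,d]$ moves the argument of the sine through a full period without affecting $u_k$. The same sign choice then forces divergence under every such controller.

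### 4.3 Example 3

Long windows do not compensate for an unsuitable weight. Take $x_{k+1}=3x_k+u_k$, $y_k=x_k$, $\ell_e(r)=r^2$, $\varphi\le\frac12$, $\bar x_0=0$ and $0\ne x_0\in\mathcal X_0$.

While the state stays in $\mathcal X$, the true trajectory with its last state replaced by zero is feasible at a release. Hence $V(\hat x_k)\le2x_k^2$ by (6). At a hold $V(\hat x_k)$ does not increase. Induction gives $u_k^2\le V(\hat x_k)\le2x_k^2$ and $|x_{k+1}|\ge(3-\sqrt2)|x_k|$. The state therefore leaves $\mathcal X$ for all $N_e$, $N_c$ and $\theta$.

## 5 Conclusions

For analytic plants without state constraints, under Assumptions 2 and 3 and condition (9), the simultaneous controller with a holding rule can be made semiglobally exponentially stable exactly when the plant is detectable along plans. This stability is robust to small disturbances and needs only finite windows. The backward window is governed by how often an estimate can fit the data and then be contradicted.

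The functions $\theta$ and $g$ come from compactness arguments, and the constants may be very conservative. Practical tuning rules and state constraints are left for future work.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We use the following standard facts on globally subanalytic sets [20].

- They include the semialgebraic sets and the graphs of analytic maps restricted to compact cubes. They are closed under finite Boolean operations, products and projections.
- Each of them is a finite union of analytic cells. An analytic cell is globally subanalytic and is a connected analytic submanifold.
- Every nonempty fibre over $\mathbb R^p$ of an analytic cell in $\mathbb R^p\times\mathbb R^n$ is an analytic cell.

Call a collection of subsets of $\mathbb R^n$ a *family* if its members are fibres of finitely many globally subanalytic sets. The pairwise intersections of members of two families form a family, denoted $\mathcal F\wedge\mathcal E$. For every family $\mathcal F$ there are an integer $M$ and a family $\mathcal F'$ of analytic cells such that each member of $\mathcal F$ is a union of at most $M$ members of $\mathcal F'$.

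Let $O$ be a bounded open cube containing $\mathcal B$. Let $Y_t(\xi,\boldsymbol u)$ be the undisturbed output at time $t$ from the state $\xi$; it is analytic in $(\xi,\boldsymbol u)$. The sets

$$\{\xi\in O: Y_t(\xi,\boldsymbol u)=y\},\qquad t\le T_i,\quad\sigma_u(u_j)\le R_i\ (j<t),\quad y\text{ arbitrary},$$

form a family $\mathcal E_i$. Put $\mathcal F_2=\{O\}$ and $\mathcal F_{i+1}=\mathcal F_i\cup(\mathcal F_i\wedge\mathcal E_{i+1})'$, with associated integer $M_{i+1}$. These objects do not depend on any chain.

Given an exact chain of order $m$, we build finite lists $\mathcal L_i$ of cells from $\mathcal F_i$ that cover $\xi_0^i,\dots,\xi_0^m$. Start with $\mathcal L_2=\{O\}$. For $i<m$, choose $P\in\mathcal L_i$ containing $\xi^i_0$, and let

$$P'=\{\xi\in P: Y_{t_{i+1}}(\xi,\boldsymbol u)=y_{t_{i+1}}\}.$$

Since $\xi_0^i\notin P'$ and $P$ is a connected analytic manifold, $P'$ has empty interior in $P$. Thus $P'$ is a union of at most $M_{i+1}$ cells from $\mathcal F_{i+1}$, all of smaller dimension than $P$. Replace $P$ by these cells to obtain $\mathcal L_{i+1}$. Any $\xi_0^l\in P$ with $l>i$ belongs to $P'$, so the covering property persists.

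Let $\nu_i\in\mathbb Z_{\ge0}^{n+1}$ count the cells of $\mathcal L_i$ of dimensions $n,n-1,\dots,0$. These vectors decrease strictly in lexicographic order, and the entries of $\nu_i$ are at most $1+M_3+\dots+M_i$. The finite sequences with these two properties form a finitely branching tree. It has no infinite branch, because the lexicographic order is a well-order. By König's lemma the tree is finite, which bounds $m$.

For the last claim, suppose that $(\varepsilon,e)$-chains of order $m$ exist with $\varepsilon\to0$. Along a subsequence their times are constant. Their inputs and initial states are bounded, and hence so are all their states and outputs. A further subsequence converges to an exact chain of order $m$, a contradiction. □

**Proof of Lemma 2.** The first part of (10) follows from (2) and Assumption 3. Write $N=N_c$ and $q=1-1/L$. Let $z_0=x,z_1,\dots,z_N$ be an optimal trajectory with first input $u$. Put $J_j=V_{N-j}(z_j)$ and $E=V(z_1)-J_1$.

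Following this trajectory from $z_1$ to $z_j$ and continuing optimally gives

$$E\le V_{N-j+1}(z_j)-J_j,\qquad1\le j\le N.$$

For $j<N$ we have $V_{N-j+1}(z_j)\le L\sigma(z_j)\le L(J_j-J_{j+1})$. Rearranging yields $J_{j+1}+E\le q(J_j+E)$. For $j=N$, Assumption 2 gives $E\le\delta J_N$. Hence

$$(1+\delta)E\le\delta(J_N+E)\le\delta q^{N-1}V(z_1),$$

that is, $E\le\alpha V(z_1)$. Finally, $(1-\alpha)V(z_1)\le J_1\le V(x)-\sigma(x)\le qV(x)$. □

## Appendix B. Proof of Theorem 1

For part (b), take a plan and a trajectory as in Assumption 1, and set $\bar x_0=z_0$. While the outputs agree, the innovation is zero. The controller then holds and may select the input of the plan. Thus $x_k$ in (8) is a closed-loop state, and (8) follows with $c_R=c$.

The rest of this appendix proves part (a).

### B.1 Choice of the tuning functions

**Lemma 3.** There is $\tau\in\mathcal K$ with $\tau(R)<1$ and the following property. Let $0<S\le R$, $i<m$ and $k\le G_i$. Let a plan $(z_j,u_j')$ and sequences $\xi_j,u_j$ satisfy $\max\{\sigma(\xi_0),V(z_0)\}\le A_iS$ and

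$$\max\{|u_j-u_j'|,\ |\xi_{j+1}-f(\xi_j,u_j)|,\ |h(\xi_j)-h(z_j)|\}\le\tau(S),\qquad j<k. \tag{16}$$

Then $\sigma(\xi_k)\le c_i(k)A_iS+S/4$.

**Proof.** Fix $s\in(0,R]$. We claim that some positive tolerance works for all $S\in[s,R]$. Otherwise there are counterexamples with tolerances tending to zero. Along a subsequence, $i$ and $k$ are constant, and $S$ and all the finitely many vectors involved converge.

Since $\kappa$ has a closed graph, the limit consists of an initial piece of a plan and an undisturbed trajectory with the same inputs and outputs before time $k$. It satisfies $\max\{\sigma(\xi_0),V(z_0)\}\le A_iS$ and $\sigma(\xi_k)\ge c_i(k)A_iS+S/4$, contradicting (8).

The supremum of the tolerances in $(0,1]$ that work on $[s,R]$ is therefore positive, and it is nondecreasing in $s$. Extend it as a constant beyond $R$ and take a $\mathcal K$ minorant. □

Now make the following choices, each for all $S\in(0,R]$.

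1. Set $\theta(b)=\tau(b/A)/3$.
2. Choose $b_*\in\mathcal K$ with $b_*(S)\le S/4$ such that $\sigma(z)+\sigma_u(u)\le b_*(S)$ implies $|h(z)|,|u|\le\tau(S)/3$.
3. Set $e(S)=\theta(\rho^Tb_*(S))$.
4. Choose $\varepsilon\in\mathcal K$ with $\varepsilon\le\tau/3$ such that there is no $(\varepsilon(S),e(S))$-chain of order $m_0$ in $\mathcal X_0$, and none of order $m$ in $\mathcal X$.
5. Choose $g\in\mathcal K_\infty$ with $g(\varepsilon(S))\ge(LA+1)S$.

Choices 2 and 4 are possible by continuity and by Lemma 1, respectively, after taking $\mathcal K$ minorants.

### B.2 A consequence of joint optimality

For all $r\ge0$ we have $g(\min\{r,1\})\le\ell(r)+s_\varphi$. Since $\varepsilon(S)<1$, choice 5 gives

$$\ell(r)+s_\varphi\le(LA+1)S\quad\Longrightarrow\quad r\le\varepsilon(S). \tag{17}$$

Let $0<S\le R$ and $D\le S$. Then $d\le\varepsilon(S)$.

Suppose further that $k$ is a release time, that $x_j\in\mathcal X_j$ for all $j\le k$, and that $\sigma(x_k)\le AS$. As in [9, Lemma 9], compare the minimiser of (6) with the true trajectory. If $r_k$ is the largest residual norm of the minimiser, then

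$$V(\hat x_k)+\ell(r_k)+s_\varphi\le L\sigma(x_k)+D.$$

All terms on the left are nonnegative, so (17) yields

$$V(\hat x_k)\le L\sigma(x_k)+S,\qquad r_k\le\varepsilon(S). \tag{18}$$

The first inequality is where simultaneous optimisation is essential. It bounds a new estimate by the size of the true state even when the data do not determine that state.

### B.3 Contraction in bounded time

Let $(\mathcal B,\mu)$ be either $(\mathcal X_0,m_0)$ or $(\mathcal X,m)$. Fix a closed-loop run, a scale $S\in(0,R]$ and a time $t$ with $b_t\le S$.

A sequence $\xi_t,\dots,\xi_k$ is *compatible* if $\sigma(\xi_t)\le S$ and

$$|\xi_{j+1}-f(\xi_j,u_j)|\le\varepsilon(S),\qquad|y_j-h(\xi_j)|\le\varepsilon(S),\qquad t\le j<k.$$

Let $Q_k=Q_k(t,S)$ be the supremum of $b_k$ and of $\sigma(\xi_k)$ over all compatible sequences.

A release at time $j\ge t$ is *regular for $(t,S)$* if its backward window contains $t$, $\hat x_{t|j}\in\mathcal B$, all its residuals have norm at most $\varepsilon(S)$, and $V(\hat x_j)\le LQ_j+S$.

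**Lemma 4.** Let $k>t$. Suppose that all releases in $[t,k)$ are regular and that $Q_j>S/2$ for $t<j<k$. Then $k-t\le T_\mu$ and $Q_k\le A_\mu S$.

**Proof.** Count time from $t$, and put $t_0=0$. Let $t_1$ be the first release. Let $t_2\ge t_1$ be the first release at which $a_{t_2}>b_*(S)$, and let $t_3,t_4,\dots$ be the releases after $t_2$. Any of these times that does not occur before $k$ is set equal to $k$.

By (5), $a_j$ decreases by the factor $\rho$ at each hold. Hence $a_j\le b_*(S)$ on $[t_1,t_2)$. For $i\ne1$, there is no release in $(t_i,t_{i+1})$.

We prove by induction that, for $i\le\mu$ with $t_i<k$,

$$t_i\le T_i,\qquad Q_{t_i}\le A_iS,\qquad a_j\le A_iS\quad(0\le j<t_{i+1}). \tag{19}$$

For $i=0$ this follows from $b_0\le S$. Assume (19) for some $i<\mu$. On $[t_i,t_{i+1})$ we have

$$|y_j-h(\hat x_j)|\le\tau(S)/3. \tag{20}$$

At a hold this follows from $\theta(b_j)\le\theta(AS)$, and at a release from regularity.

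Any compatible sequence that reaches time $t_i$ has $\sigma(\xi_{t_i})\le A_iS$. We apply Lemma 3 from that time, in one of two ways.

- If $i\ne1$, the pairs $(\hat x_j,u_j)$ on $[t_i,t_{i+1})$ begin a plan with initial value at most $A_iS$. Compatibility and (20) give (16). Also, $b_j\le\rho^{j-t_i}A_iS$ on $(t_i,t_{i+1}]$.
- If $i=1$, choice 2, (10) and (20) give $|u_j|\le\tau(S)/3$ and $|y_j|\le2\tau(S)/3$. Thus (16) holds for the zero plan. Also, $b_j\le S/4$ on $(t_1,t_2]$.

In both cases,

$$Q_j\le c_i(j-t_i)A_iS+S/4,\qquad t_i\le j\le\min\{t_{i+1},t_i+G_i\}.$$

For $j=t_i$ this follows directly from (19), which also covers an empty interval.

If $t_{i+1}>t_i+G_i$, then $Q_j\le S/2$ at $j=t_i+G_i\in(0,k)$, contrary to the hypothesis. Hence

$$t_{i+1}\le T_{i+1},\qquad Q_{t_{i+1}}\le(c_i(0)A_i+1)S\le A_{i+1}S.$$

If $t_{i+1}=k$, the lemma is proved. Otherwise regularity gives $a_{t_{i+1}}\le LQ_{t_{i+1}}+S\le A_{i+1}S$. Until $t_{i+2}$, the values $a_j$ either do not increase or stay at most $b_*(S)$. This proves (19) for $i+1$.

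It remains to exclude $t_\mu<k$. In that case, for $2\le i\le\mu$, set $\xi^i_j=\hat x_{j|t_i}$ on $[0,t_i]$. For $i<\mu$, continue with $\xi^i_j=\bar x_j$ on $(t_i,t_{i+1}]$. This continuation obeys the undisturbed dynamics.

Regularity supplies the initial-state and residual bounds of Definition 2. The bounds on times and inputs follow from (10) and (19). Since $t_{i+1}$ is a release after $t_2$, and $b_{t_{i+1}}\ge\rho^Ta_{t_2}$,

$$|y_{t_{i+1}}-h(\xi^i_{t_{i+1}})|>\theta(b_{t_{i+1}})\ge e(S),\qquad 2\le i<\mu.$$

We have built an $(\varepsilon(S),e(S))$-chain of order $\mu$ in $\mathcal B$, contradicting choice 4. □

### B.4 The initial phase

The overshoot $A$ depends on the search set $\mathcal X$, which must itself contain the true trajectory. To avoid a circular argument, we first use the constraint $\hat x_{0|k}\in\mathcal X_0$, which is present while $k\le N_e$.

Take $(\mathcal B,\mu)=(\mathcal X_0,m_0)$ and $S=R$, noting that $D\le R$. Define *restart times* by $p_0=0$ and

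$$p_{l+1}=\inf\{j>p_l: Q_j(p_l,R)\le R/2\}.$$

At each finite restart time, $b_{p_l}\le R$. Consider a sequence that starts in $\mathcal X_0$ at time zero and has residual norms at most $\varepsilon(R)$. By induction on $l$, it lies in $\mathcal X_0$ at every restart time in its domain and is compatible from that time. The true trajectory is such a sequence.

We show by induction on $k\le N_e$ that $x_k\in\mathcal X_k$, and that a release at $k$ is regular for the last restart time not exceeding $k$.

The first claim holds at $k=0$. For $p_l<k\le p_{l+1}$, Lemma 4 gives $\sigma(x_k)\le Q_k\le A_{m_0}R$, so $x_k\in\mathcal X$. If $k\ge0$ is a release time, (18) now applies. The estimated trajectory starts in $\mathcal X_0$ at time zero and has residual norms at most $\varepsilon(R)$. It therefore lies in $\mathcal X_0$ at the last restart time. Together with $\sigma(x_k)\le Q_k$ and (18), this proves regularity.

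### B.5 Convergence

Only an upper bound on $D$ is used, so we may assume $D>0$ and obtain the case $D=0$ as a limit. Take $(\mathcal B,\mu)=(\mathcal X,m)$ and $S_l=\max\{2^{-l}\bar S,D\}\le R$. Define new restart times by $p_0=0$ and

$$p_{l+1}=\inf\{j>p_l: Q_j(p_l,S_l)\le S_l/2\}.$$

We have $d\le\varepsilon(S_l)$ and $S_l/2\le S_{l+1}$. By induction on $l$, $\max\{b_{p_l},\sigma(x_{p_l})\}\le S_l$ at each finite restart time, and the true trajectory is compatible for $(p_l,S_l)$.

We prove the same two claims as in B.4, now for all $k$. At $k=0$ they follow from $x_0\in\mathcal X_0$ and (18). Let $p_l<k\le p_{l+1}$. Lemma 4, applied to this interval and to the earlier ones, gives $k\le(l+1)T$ and

$$\max\{b_k,\sigma(x_k)\}\le AS_l\le A\max\{2^{1-k/T}\bar S,D\}. \tag{21}$$

If $k\le N_e$, then $x_k\in\mathcal X$ by B.4. If $k>N_e$, then (13) and the bound on $D$ make the right-hand side of (21) at most $A_{m_0}R$. Again $x_k\in\mathcal X$.

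Let $p_{l'}$, with $l'\in\{l,l+1\}$, be the last restart time not exceeding $k$. Then $\sigma(x_k)\le AS_{l'}$ and $k-p_{l'}\le T\le N_e$. At a release, the estimated states lie in $\mathcal X$ and (18) holds with $S=S_{l'}$. The release is therefore regular, which closes the induction.

Finally, $\ell_c(\hat x_k,u_k)\le V(\hat x_k)$. This is at most $b_k$ at a hold and at most $L\sigma(x_k)+S_l$ at a release. Inequality (21) also holds at $k=0$ with $l=0$, and (14) follows. □

## Appendix C. Proofs of Proposition 1 and Theorem 2

Here $C$ denotes constants that do not depend on the scale or on time.

**A local estimate.** Let $(F,H)$ be detectable. Choose $K_o$ and a norm $|\cdot|_*$ in which $F+K_oH$ has norm less than some $\eta<1$. Linearising $f(x,u)+K_oh(x)$ gives, near the origin,

$$|f(x,u)|_*\le\eta|x|_*+C(|u|+|h(x)|).$$

Suppose that (16) holds with a tolerance $\tau'\le\sqrt{S'}$, and that $\max\{\sigma(\xi_0),V(z_0)\}\le S'$. For small $S'$, (10) gives $|u_j'|+|h(z_j)|\le C\rho^{j/2}\sqrt{S'}$. By induction, $\xi_j$ stays in the neighbourhood above and

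$$|\xi_{j+1}|_*\le\eta|\xi_j|_*+C\rho^{j/2}\sqrt{S'}+C\tau'.$$

Hence there are $s_1,C_1>0$ and a sequence $c_{\rm loc}(k)\to0$, independent of $R$, such that

$$\sigma(\xi_k)\le c_{\rm loc}(k)S'+C_1\tau'^2\qquad\text{for }S'\le s_1. \tag{22}$$

**Proof of Proposition 1.** The case $k=0$ of (8) is trivial. Let $k\ge1$. By (10), $|z_{k-1}|+|u_{k-1}|\le C\rho^{(k-1)/2}\sqrt S$.

In cases 1 and 3, equality of the outputs gives

$$|x_{k-1}|\le C\big(\rho^{(k-1)/2}+\psi(k-1)\big)\sqrt S,$$

with $\psi=0$ in case 3. Since $f$ is Lipschitz on bounded sets and $f(0,0)=0$, (8) follows.

In case 2, use (22) with $\tau'=0$ when $S\le s_1$. For $s_1\le S\le R$, the inputs and outputs decay uniformly. Apply the assumed estimate on $[0,\lfloor k/2\rfloor]$ and then on $[\lfloor k/2\rfloor,k]$. This gives a uniform bound $\sigma(x_k)\le c'(k)$ with $c'(k)\to0$, and so $\sigma(x_k)\le(c'(k)/s_1)S$. □

**Proof of Theorem 2.** We show that the tolerances of B.1 can be taken proportional to $\sqrt S$. Before forming (11), enlarge every $c_R$ so that it dominates $c_{\rm loc}$.

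By (15) at $\lambda=0$, there is $r_0>0$ such that

$$|x|\le C\big(|f(x,u)|+|h(x)|+|u|\big)\qquad\text{for }|x|,|u|\le r_0. \tag{23}$$

Assumption 1, applied to the zero plan, gives for each compact $\mathcal B$ an integer $k_{\mathcal B}$ with the following property. An undisturbed zero-input trajectory from $\mathcal B$ whose outputs vanish before time $j\ge k_{\mathcal B}$ has $|x_j|<r_0$. In (12), choose first $m_0$ and then $m$ so that both pairs $(\mathcal B,\mu)$ also satisfy $\mu\ge k_{\mathcal B}+n+3$.

By (22), Lemma 3 holds for $S\le s_1/A$ with tolerance $\tau_0\sqrt S$, provided $\tau_0\le1$ and $C_1\tau_0^2\le1/4$. After decreasing $\tau_0$, Lemma 3 itself covers the remaining scales up to $R$, and $\tau_0\sqrt R<1$. We can therefore take $\tau(S)=\tau_0\sqrt S$. Then $\theta(b)=\theta_0\sqrt b$, the function $b_*$ can be linear, and $e(S)=e_0\sqrt S$ for some $e_0>0$.

Apart from the bound $\varepsilon\le\tau/3$, choice 4 is needed only to exclude the chains built in Lemma 4. By (10), (19) and (20), these have the additional property

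$$|u_j|,\ |y_j|\le C\sqrt S\ \text{ for all }j,\qquad|\xi^i_j|\le C\sqrt S\ \text{ for }j\ge t_i. \tag{24}$$

We claim that there are $\varepsilon_0,s_2>0$ such that no $(\varepsilon_0\sqrt S,e_0\sqrt S)$-chain of order $\mu$ in $\mathcal B$ satisfies (24) with $S\le s_2$.

Otherwise, take such chains with $S\to0$ and $\varepsilon_0\to0$. Along a subsequence the times are constant, and each $\xi^i$ converges to a zero-input trajectory with zero outputs up to $t_i$. Consider the indices $i\ge k_{\mathcal B}+2$, for which $t_i\ge k_{\mathcal B}$. Eventually $|\xi^i_j|<r_0$ on $[k_{\mathcal B},t_i]$. Backward induction from $t_i$, using (23) and (24), gives $|\xi^i_j|\le C\sqrt S$ on this interval.

Divide all signals from time $k_{\mathcal B}$ onwards by $\sqrt S$, and pass to a convergent subsequence. The limits obey the linearised dynamics. Each limit $\xi^i$ reproduces the limiting outputs up to $t_i$ and, for $i<\mu$, misses the output at $t_{i+1}$ by at least $e_0$.

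For each $i$, the states at time $k_{\mathcal B}$ that reproduce these outputs up to $t_i$ form a nonempty affine subspace of $\mathbb R^n$. These subspaces decrease strictly, and there are $\mu-k_{\mathcal B}-1\ge n+2$ of them. This is impossible, which proves the claim.

Decreasing $\varepsilon_0$ covers $S\in[s_2,R]$ by Lemma 1 and ensures $\varepsilon_0\le\tau_0/3$. Appendix B then applies with $\varepsilon(S)=\varepsilon_0\sqrt S$ and $g(r)=(LA+1)r^2/\varepsilon_0^2$. For the stated weights $s_\varphi=0$, and taking square roots in (14) completes the proof. □
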